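\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RS}{\mathcal{S}}
\newcommand{\NC}{\mathit{NC}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\n}[1]{\mathit{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\Box$}
\newcommand{\prf}{\smallskip\noindent Proof: }
\newcommand{\again}[2]{\medskip\noindent\textbf{#1.} \emph{#2}\par}

\begin{document}

\title{Minimal View-Update Repairs over Indefinite Databases Can Be
Uncomputably Large under a Key and a Range Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies the set of all repairs of a view-update request in the
framework of Caroprese, Trubitsyna, Truszczy\'nski and Zumpano, where
databases may contain a null value and a repair must use an
inclusion-minimal set of new constants. For fixed acyclic Horn views and
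fixed constraints of the form they consider, over the ordered positive
integers, the existence of a repair is in NP. We show that in the same
setting repairs can be uncomputably large. For one conjunctive rule, one key
and one range constraint, no computable function of the request bounds the
size of its repairs, and it is undecidable whether a fixed fact is true after
every repair. Without order comparisons, repairs have linearly many new
constants, and truth after every repair is in $\Pi_3^P$, with a matching
lower bound for a fixed view and constraint. Finally, if one fact may be
requested to be \emph{unknown}, then even the existence of a repair is
undecidable, for the same conjunctive rule and three fixed order-free
constraints.
\end{abstract}

\section{Introduction}

A request to change a view can usually be carried out in many ways. A theory
of view updating has to say which of them deserve the user's attention.
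Caroprese, Trubitsyna, Truszczy\'nski and Zumpano \cite{CTTZ12} gave an
answer for \emph{indefinite} databases, which may contain the null value
$\bot$. They call an update that fulfills the request a \emph{weak repair}.
A \emph{repair} is a weak repair that minimizes first the set of new
constants, with respect to inclusion, and then the change in the truth values
of facts.

For fixed acyclic Horn views and a class of constraints with the built-in
relations $=$ and $\leq$, they proved that the existence of a weak repair,
and so of a repair, is NP-complete. The upper bound holds because a request
that can be fulfilled at all can be fulfilled by a small database without
nulls. That argument provides one small repair. It says nothing about the
others.

\begin{example}\label{ex:rooms}
Let the database be empty, let the view be
\[
t\leftarrow \n{meet}(X,Y),\ \n{room}(X,R),\ \n{room}(Y,R),
\]
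and let us request that $t$ be true. The constraints forbid $\n{meet}(X,X)$,
and they forbid $\n{room}(X,R)$ with $3\leq R$. Constants are positive
integers, and the only one mentioned so far is $3$.

We can insert $\n{meet}(3,1)$, $\n{room}(3,1)$ and $\n{room}(1,1)$, at the
cost of the new constant $1$. We can also insert $\n{meet}(3,4)$,
$\n{meet}(4,5)$, $\n{meet}(5,3)$ and $\n{room}(x,\bot)$ for $x=3,4,5$. That
update names no room, but two of the three people must share one. Two named
people would not suffice, since they could be separated. The sets $\{1\}$
and $\{4,5\}$ are incomparable, and each is the set of new constants of a
repair. \done
\end{example}

Thus, a repair may avoid naming a value by building a structure in which the
request holds whatever the value is. We ask how large such structures can be,
and whether one can reason about all of them. The basic reasoning task is to
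decide whether a fact is true after \emph{every} repair, that is, no matter
which one the user selects.

Our main result is that, within the setting of the NP bound, the size of
repairs has no computable bound and that task is undecidable. The view is a
single conjunctive rule, the constraints are one key and one range
constraint, and the initial database is empty. Every request we construct has
a repair with one new constant, and has only finitely many repairs up to a
renaming of constants. Each repair can be recognized by an algorithm. Yet no
algorithm can produce the complete list and stop.

We also determine what causes this behavior. The number of new constants in
a repair depends on how $\leq$ may be used.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Use of $\leq$ & New constants in a repair, in the worst case\\
\hline
none & at most linear in the request\\
only against constants & bounded for each instance, but not computably\\
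between variables & unbounded for a single instance\\
\hline
\end{tabular}
\end{center}

\noindent
In the first case truth after every repair is decidable, and its worst-case
data complexity is exactly $\Pi_3^P$. Lastly, the requests of \cite{CTTZ12}
cannot ask that a fact be unknown, a restriction motivated there by the
rarity of such requests. We show that the NP bound depends on it. With one
such fact, the existence of a weak repair is undecidable for a fixed view and
fixed constraints that do not use $\leq$.

We recall the framework in Sections \ref{sec:idd} and \ref{sec:vu}. The main
construction and the results on size are in Section \ref{sec:size}, and the
decision problems are in Section \ref{sec:cx}. An appendix contains all
proofs.

\section{Indefinite Deductive Databases}\label{sec:idd}

The definitions in this and the next section are those of \cite{CTTZ12},
under the assumptions made in Section 5 of that paper. There are finitely
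many predicates, divided into \emph{base} and \emph{derived} ones. By a
\emph{constant} we mean an element of $\Dom_d=\{1,2,\ldots\}$. A \emph{fact}
is an atom whose arguments are constants or $\bot$. It is \emph{definite} if
it does not contain $\bot$. We write $a\preceq b$ if $a$ results from $b$ by
replacing zero or more arguments with $\bot$.

\begin{definition}
A \emph{database} is a pair $\I=\tup{D,E}$ of finite sets of base facts. A
definite fact $f$ is \emph{allowed} by $\I$ if $f\in D$, or if $d\preceq f$
for some $d\in D$ and $e\preceq f$ for no $e\in E$. A \emph{possible world}
of $\I$ is a set $W$ of allowed facts that contains, for each $d\in D$, a
\emph{witness}, that is, a fact $f$ with $d\preceq f$. \done
\end{definition}

An \emph{integrity constraint} is a sentence
\[
\exists X\,\forall Y\,(A_1\land\dots\land A_i\rightarrow B_1\lor\dots\lor B_j).
\]
Its atoms do not contain $\bot$ and use base predicates, $=$ and $\leq$.
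Every variable must occur in a base atom of the antecedent. We write an empty
consequent as $\n{false}$, and call atoms with $\leq$ \emph{comparisons}.

A \emph{view} is an acyclic (non-recursive) Horn program without $\bot$ and
with derived predicates in the heads. Every variable of a rule must occur in
a body atom that is not built-in. Our lower bounds use no built-ins in views.

\begin{definition}
A \emph{deductive database} is a triple $\D=\tup{\I,\eta,P}$ consisting of a
database, a finite set of constraints and a view. A \emph{world} of $\D$ is a
possible world of $\I$ that satisfies $\eta$, and $\D$ is \emph{consistent}
if it has a world. A fact $a$ \emph{holds} in $W$ if $a\preceq f$ for some
$f$ in the least model of $P\cup W$. For consistent $\D$, the value
$v_{\D}(a)$ is \emph{true} if $a$ holds in all worlds, \emph{false} if it
holds in none, and \emph{unknown} otherwise. \done
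\end{definition}

\section{View Updating}\label{sec:vu}

An \emph{update} $U$ is a finite, non-contradictory set of insertions and
deletions of base facts, each applied to $D$ or to $E$. We denote its result
by $\I\circ U$ or $\D\circ U$. A \emph{request} is a pair
$\RS=(\RS_t,\RS_f)$ of disjoint finite sets of facts. An \emph{instance} is a
pair $(\D,\RS)$ with $\D$ consistent. Constants that occur in the instance
are \emph{old}, and the others are \emph{new}. We write $\NC(U)$ for the set
of new constants in $U$.

\begin{definition}\label{def:repair}
An update $U$ is a \emph{weak repair} for $(\D,\RS)$ if $\D\circ U$ is
consistent and makes all facts of $\RS_t$ true and all facts of $\RS_f$
false. Let $\n{false}<\n{unknown}<\n{true}$. For weak repairs $U$ and $V$, we
write $U\sqsubseteq V$ if $\NC(U)\subsetneq\NC(V)$, or if $\NC(U)=\NC(V)$ and
for every base fact $a$, definite or not:
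\begin{enumerate}
\item if $v_{\D}(a)=\n{true}$, then $v_{\D\circ U}(a)\geq v_{\D\circ V}(a)$;
\item if $v_{\D}(a)=\n{false}$, then $v_{\D\circ U}(a)\leq v_{\D\circ V}(a)$;
\item if $v_{\D}(a)=\n{unknown}$, then $v_{\D\circ U}(a)$ is $\n{unknown}$ or
equals $v_{\D\circ V}(a)$.\footnote{In this clause \cite{CTTZ12} prints
$\I\circ V$, which we read as $\D\circ V$. The clause plays no role when the
initial database is empty.}
\end{enumerate}
We write $U\sqsubset V$ if $U\sqsubseteq V$ and $V\not\sqsubseteq U$. A
\emph{repair} is a weak repair $U$ such that $V\sqsubset U$ for no weak
repair $V$. \done
\end{definition}

Throughout, the predicates, $\eta$ and $P$ are fixed. Since $P$ is acyclic,
derivations have bounded size. So there is a number $k$ such that a fact that
holds in a set $W$ also holds in a subset of $W$ with at most $k$ constants.
The following proposition is obtained by the argument of
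\cite[Theorem 2]{CTTZ12}. It shows that a repair with many new constants must
rely on nulls.

\begin{proposition}\label{prop:small}
If a weak repair exists, then some repair has at most $k|\RS_t|$ new
constants. The same bound holds for every repair whose result $\tup{D,E}$ has
no null in $D$. \done
\end{proposition}

A \emph{renaming} is a permutation of $\Dom_d$ that fixes the old constants
and preserves the truth value of each comparison in $\eta$ and $P$ under
every assignment to its variables. Renamings map weak repairs to weak repairs
and preserve $\sqsubseteq$.

\section{Size of Repairs}\label{sec:size}

We use two-counter machines that exchange their counters after each step. Let
$\n{sg}(0)=\n{zero}$, and $\n{sg}(i)=\n{pos}$ for $i>0$.

\begin{definition}\label{def:machine}
A \emph{machine} $M$ consists of a finite set $\n{St}$ of states, two
distinct states $s$ and $h$, and functions
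$\delta\colon\n{St}\times\{\n{zero},\n{pos}\}\to\n{St}$ and
$\omega\colon\n{St}\to\{\n{inc},\n{dec},\n{keep}\}$. We require that
$\omega(\delta(q,\n{zero}))\neq\n{dec}$ for all $q$, and that
\[
\omega(\delta(s,\n{zero}))=\n{inc},\qquad \delta(h,\n{zero})=h,\qquad
\omega(h)=\n{keep}.
\]
The successor of a configuration $(q,i,j)$ is $(q',j,i')$, where
$q'=\delta(q,\n{sg}(i))$, and $i'$ is $i+1$, $i-1$ or $i$ according to
whether $\omega(q')$ is $\n{inc}$, $\n{dec}$ or $\n{keep}$. The \emph{run}
starts at $(s,0,0)$, and $M$ \emph{halts} if the run reaches $(h,0,0)$. In
that case, the \emph{peak} of $M$ is the largest counter value on the run.
\done
\end{definition}

The configuration $(h,0,0)$ is its own successor, and the peak is at
least~$1$. Halting is $\Sigma_1^0$-complete (Lemma \ref{lem:minsky}).

We now define the fixed constraints and view. Let $o=3$, and let
\[
s,\ h,\ w,\ \n{zero},\ \n{pos},\ \n{inc},\ \n{dec},\ \n{keep},\
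\n{sign},\ \n{op},\ \n{own},\ \n{side}
\]
be names for $4,\ldots,15$. There are two base predicates. We read $r(x,y,z)$
as ``attribute $y$ of $x$ has value $z$,'' and $\n{col}(q,a,b,c)$ as ``the
triple $(q,a,b)$ has color $c$.'' The set $\eta^*$ consists of a key and a
range constraint:
\begin{gather}
r(X,Y,Z)\land r(X,Y,Z')\rightarrow Z=Z',\label{eq:key}\\
\n{col}(Q,A,B,C)\land 3\leq C\rightarrow\n{false}.\label{eq:range}
\end{gather}
Here and below, variables in constraints are universally quantified. The view
$P^*$ is the single rule
\[
\begin{array}{rl}
t\leftarrow & \n{col}(s,o,o,C),\ \n{col}(Q,A,B,C),\ \n{Move}(Q,A,Q',A'),\\
 & \n{col}(Q',B,A',C'),\ \n{col}(h,o,o,C'),\ \n{Two}(X,Y),
\end{array}
\]
where $\n{Move}(Q,A,Q',A')$ abbreviates the atoms
\[
\begin{array}{l}
r(A,\n{sign},F),\ r(Q,F,Q'),\ r(Q',\n{op},O),\ r(A,O,A'),\\
r(A,\n{inc},N),\ r(N,\n{dec},A),\ r(N,\n{keep},N),\ r(N,\n{sign},\n{pos}),
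\end{array}
\]
and $\n{Two}(X,Y)$ abbreviates the atoms
\[
r(X,\n{own},X),\ r(Y,\n{own},Y),\ r(X,\n{side},\n{inc}),\
r(Y,\n{side},\n{dec}).
\]
We set $\D^*=\tup{\tup{\emptyset,\emptyset},\eta^*,P^*}$.

A machine $M$ enters only through the request. We identify its states other
than $s$ and $h$ with integers greater than $15$, and set
$K_M=\{3,\ldots,15\}\cup\n{St}$. Let $R_M$ consist of the following facts:
\begin{enumerate}
\item $r(q,\n{zero},\delta(q,\n{zero}))$, $r(q,\n{pos},\delta(q,\n{pos}))$
and $r(q,\n{op},\omega(q))$, for $q\in\n{St}$;
\item $r(o,\n{sign},\n{zero})$;
\item $r(c,\n{keep},o)$, for $c\in K_M$;
\item $r(c,\n{own},w)$, for $c\in K_M\setminus\{w\}$.
\end{enumerate}
The request is $\RS_M=(R_M\cup\{t\},\emptyset)$.\footnote{Requests in
\cite{CTTZ12} may contain base facts. To avoid them, one can add a rule that
copies $r$ to a derived predicate.} The old constants are exactly those in
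$K_M$. In particular, the two possible colors, $1$ and $2$, are new.

The rule asks for a step of $M$ that leads from the color of the initial
configuration to the color of the final one. An update that names a color can
supply such a step directly. An update that names neither color must be
prepared for every coloring, and so must contain an entire halting run. The
constant $o$ represents the number $0$, and item 3 prevents old constants
from representing positive numbers. Item 4 and $\n{Two}$ are needed only in
Section \ref{sec:cx}.

\begin{theorem}\label{thm:exact}
The sets $\NC(U)$, where $U$ is a repair for $(\D^*,\RS_M)$, are exactly
$\{1\}$, $\{2\}$ and, if $M$ halts with peak $m$, all sets of $m+1$ new
constants greater than $2$. \done
\end{theorem}

This yields the middle case of the next result.

\begin{theorem}\label{thm:size}
\begin{enumerate}
\item If $\eta$ and $P$ contain no comparisons, every repair has at most
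$k|\RS_t|$ new constants.
\item If every comparison in $\eta$ and $P$ has a constant on one side, every
instance has finitely many repairs up to renaming. However, no computable
function of $\RS$ bounds $|\NC(U)|$ over the repairs $U$ for $(\D^*,\RS)$.
\item There is an instance, with a comparison between variables, that has for
every $n\geq2$ a repair with exactly $n$ new constants. \done
\end{enumerate}
\end{theorem}

\section{Complexity}\label{sec:cx}

We begin by noting that each individual repair can be recognized.

\begin{proposition}\label{prop:check}
Given an instance and an update $U$, it is decidable whether $U$ is a weak
repair and whether it is a repair. If $\D\circ U$ is consistent, the truth
value of any fact in it is computable. \done
\end{proposition}

The \emph{cautious reasoning problem} for $\eta$ and $P$ is to decide, given
an instance $(\tup{\I,\eta,P},\RS)$ and a fact $a$, whether $a$ is true after
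every repair. In our construction, $\n{Two}$ forces a repair with only one
new constant to make $r(w,\n{own},w)$ true. A repair with more new constants
can avoid that.

\begin{theorem}\label{thm:undec}
Cautious reasoning is in $\Pi_1^0$ for all $\eta$ and $P$. For $\eta^*$ and
$P^*$ it is $\Pi_1^0$-complete, and so undecidable. This holds even when the
database is empty, $\RS_f=\emptyset$, a repair is known to exist, and the
fact is $r(w,\n{own},w)$. \done
\end{theorem}

Together with Proposition \ref{prop:check}, this shows that the finite list
of repairs in Theorem \ref{thm:size}(2) cannot be computed. The one
comparison in $\eta^*$ is indispensable.

\begin{theorem}\label{thm:pi3}
If $\eta$ and $P$ contain no comparisons, cautious reasoning is in $\Pi_3^P$.
For some such $\eta$ and $P$ it is $\Pi_3^P$-complete. \done
\end{theorem}

Finally, we return to existence. A \emph{three-valued request} has a third
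set of facts, which a weak repair must make unknown. Let $\eta^\circ$ consist
of the key (\ref{eq:key}) and the following two constraints, where $\bar X$,
$\bar Y$ and $\bar Z$ are triples of variables:
\begin{gather}
\n{col}(\bar X,C)\land\n{col}(\bar Y,C')\land\n{col}(\bar Z,C'')
\rightarrow C=C'\lor C=C''\lor C'=C'',\label{eq:two}\\
\n{col}(\bar X,o)\land\n{col}(\bar Y,C)\rightarrow C=o.\label{eq:excl}
\end{gather}
Under these constraints, one unknown fact prevents an update from fixing any
color. Neither order nor minimality is then needed.

\begin{theorem}\label{thm:unknown}
For $\eta^\circ$ and $P^*$, the existence of a weak repair (equivalently, of
a repair) for a three-valued request is $\Sigma_1^0$-complete. This holds
even when the database is empty and only one fact is requested to be unknown.
\done
\end{theorem}

\section{Discussion and conclusion}

We found two limits to the NP bound of Caroprese et al.\ \cite{CTTZ12}. With
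their own classes of views and constraints, decidability is lost when we pass
from one repair to all repairs, and when we pass from two-valued to
three-valued requests. The complexity results of that paper on repairs
concern existence, which does not depend on the minimality order. Its
\emph{relevant} and \emph{constrained} repairs use no new constants. They
have polynomial size, and our size bounds do not affect them.

Theorem \ref{thm:undec} depends on a range that contains values the instance
does not mention, and on comparing sets of new constants by inclusion. This
suggests two remedies. If these sets are compared by cardinality, Proposition
\ref{prop:small} bounds all of them. Alternatively, if all comparisons are
with constants, one can regard every integer up to the largest such constant
as old, and the proof of Theorem \ref{thm:size}(1) applies. Neither remedy
affects Theorem \ref{thm:unknown}.

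Related notions of repair behave differently. In later work on abduction
without nulls, Caroprese et al.\ \cite{CTTZ14} showed that the existence of
constrained explanations is $\Sigma_2^P$-complete for stratified programs.
Bravo and Bertossi \cite{BB06} restore consistency using a single null and no
new constants. For the constraints they consider there are finitely many
repairs, and consistent query answering is $\Pi_2^P$-complete. Comer and
Tannen \cite{CT26} compute a repair of minimum cardinality for a missing
answer in polynomial time, for every fixed semi-positive Datalog query over
databases without nulls. Undecidability of reasoning over repairs is known for
keys together with inclusion dependencies \cite{CLR03}. There the constraints
themselves force new values, which the constraints considered here cannot do.

Two ingredients of our construction come from earlier work. The first is that
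a conjunctive query, evaluated over all two-colorings of the data, can express
reachability. It appears in the study of covering axioms by Gerasimova et
al.\ \cite{GKKPZ22}, and hardness by such case distinctions goes back at
least to Schaerf \cite{Sch93}. The second is that recursion combined with
functional dependencies or inequalities leads to undecidability
\cite{AH88,LMSS93,CR03}. What we add is that minimizing new constants, or
requesting one unknown fact, compels an update to leave the coloring open. As
a result, a single non-recursive rule has the effect of recursion.

We do not know whether cautious reasoning is decidable when range constraints
are the only constraints. We also leave open whether three-valued requests
are decidable when keys are the only constraints.

\begin{thebibliography}{99}

\bibitem{AH88}
S.~Abiteboul and R.~Hull.
Data functions, Datalog and negation.
In \emph{Proc.\ SIGMOD}, 1988.

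\bibitem{BB06}
L.~Bravo and L.~Bertossi.
Semantically correct query answers in the presence of null values.
arXiv:cs/0604076, 2006.

\bibitem{CLR03}
A.~Cal\`{\i}, D.~Lembo and R.~Rosati.
On the decidability and complexity of query answering over inconsistent and
incomplete databases.
In \emph{Proc.\ PODS}, 2003.

\bibitem{CR03}
D.~Calvanese and R.~Rosati.
Answering recursive queries under keys and foreign keys is undecidable.
In \emph{Proc.\ KRDB}, CEUR Workshop Proceedings 79, 2003.

\bibitem{CTTZ12}
L.~Caroprese, I.~Trubitsyna, M.~Truszczy\'nski and E.~Zumpano.
The view-update problem for indefinite databases.
arXiv:1205.4655, 2012.

\bibitem{CTTZ14}
L.~Caroprese, I.~Trubitsyna, M.~Truszczy\'nski and E.~Zumpano.
A measure of arbitrariness in abductive explanations.
\emph{Theory and Practice of Logic Programming}, 2014. arXiv:1405.2494.

\bibitem{CT26}
J.~Comer and V.~Tannen.
The complexity of finding missing answer repairs.
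arXiv:2601.06764, 2026.

\bibitem{GKKPZ22}
O.~Gerasimova, S.~Kikot, A.~Kurucz, V.~Podolskii and M.~Zakharyaschev.
A tetrachotomy of ontology-mediated queries with a covering axiom.
\emph{Artificial Intelligence}, 2022. arXiv:2006.04167.

\bibitem{LMSS93}
A.~Levy, I.~S.~Mumick, Y.~Sagiv and O.~Shmueli.
Equivalence, query-reachability and satisfiability in Datalog extensions.
In \emph{Proc.\ PODS}, 1993.

\bibitem{Min67}
M.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Sch93}
A.~Schaerf.
On the complexity of the instance checking problem in concept languages with
existential quantification.
\emph{Journal of Intelligent Information Systems} 2, 1993.

\end{thebibliography}

\newpage
\section*{Appendix}

We start with three general lemmas.

\begin{lemma}\label{lem:order}
(a) For every weak repair $U$ there is a repair $V\sqsubseteq U$.
(b) The sets $\NC(U)$ of repairs are exactly the inclusion-minimal sets among
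those of weak repairs.
(c) If $V\sqsubseteq U$, $\NC(V)=\NC(U)$, and $U$ does not change the truth
value of a base fact, then neither does $V$.
\end{lemma}

\prf
The relation $\sqsubseteq$ is reflexive and transitive, and only finitely
many updates $V$ satisfy $\NC(V)\subseteq\NC(U)$. This gives (a), as in
\cite[Proposition 2]{CTTZ12}. The set of new constants of a repair is minimal
by definition. Conversely, if $\NC(U)$ is minimal, the repair given by (a)
has the same set. Part (c) follows from clauses 1--3 of Definition
\ref{def:repair}. \done

\medskip
For a set $W$ of definite facts and a set $C$ of constants, let $W|_C$ be the
set of facts of $W$ with all arguments in $C$. The next lemma is a form of
the restriction argument of \cite{CTTZ12}.

\begin{lemma}\label{lem:restrict}
(a) If $W$ satisfies $\eta$ and $C$ contains the constants of $\eta$, then
$W|_C$ satisfies $\eta$.
(b) If $\tup{\tup{D,E},\eta,P}$ has a world, it has one with $O(|D|+1)$
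constants. The same is true of worlds in which a given fact holds, and of
worlds in which it does not hold.
\end{lemma}

\prf
(a) Keep the values of the existential variables that work in $W$. If an
antecedent holds in $W|_C$, then it holds in $W$, and all variables have
values in $C$. Some atom of the consequent holds in $W$. Its arguments are in
$C$, so it holds in $W|_C$.

(b) Given a world $W$, let $C$ consist of the constants of $\eta$ and those
of one witness for each fact of $D$. If the given fact holds in $W$, add at
most $k$ constants that suffice to derive it. By (a), $W|_C$ is a world. By
the choice of $C$ and the monotonicity of $P$, the fact holds in $W|_C$ if
and only if it holds in $W$. \done

\medskip
Let $W$ be a possible world of $\J=\tup{D,E}$. An argument position of a fact
$f\in W$ is \emph{free} if every $d\in D$ with $d\preceq f$ has $\bot$ there.
In particular, a position is free if its constant does not occur in $\J$.

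\begin{lemma}\label{lem:free}
If the constants in any collection of free positions of facts of $W$ are
replaced with constants that do not occur in $\J$, the result is a possible
world of $\J$.
\end{lemma}

\prf
Let $f$ be changed to $f'$. Since $f$ has a free position, $f\notin D$. Thus,
$d\preceq f$ for some $d\in D$, and $e\preceq f$ for no $e\in E$. Every
$d\in D$ with $d\preceq f$ satisfies $d\preceq f'$, so witnesses are
preserved. If $e\in E$ and $e\preceq f'$, then $e$ has $\bot$ in all changed
positions, and so $e\preceq f$, a contradiction. Hence, $f'$ is allowed.
\done

\again{Proposition \ref{prop:small}}{If a weak repair exists, then some
repair has at most $k|\RS_t|$ new constants. The same bound holds for every
repair whose result $\tup{D,E}$ has no null in $D$.}

\prf
Let $U$ be a weak repair and $W$ a world of $\D\circ U$. Let $C$ consist of
the constants of $\eta$ and at most $k|\RS_t|$ constants of $W$ that suffice
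to derive $\RS_t$. The set $W|_C$ satisfies $\eta$, all facts of $\RS_t$ hold
in it and, by monotonicity, no fact of $\RS_f$ does. It is the only possible
world of $\tup{W|_C,\emptyset}$. So the least update $V$ that turns $\I$ into
that database is a weak repair with $|\NC(V)|\leq k|\RS_t|$. Lemma
\ref{lem:order}(a) gives the first assertion.

If the result of $U$ has no null in $D$, then $W=D$, and so
$\NC(V)\subseteq\NC(U)$. If $U$ is a repair, these sets are equal. \done

\paragraph{The main construction.}

\begin{lemma}\label{lem:minsky}
It is $\Sigma_1^0$-complete to decide whether a machine halts.
\end{lemma}

\prf
Membership is clear. By Minsky's theorem \cite{Min67}, it is
$\Sigma_1^0$-complete to decide whether a two-counter program stops when
started with empty counters. An instruction of such a program increments a
counter, or branches on whether a counter is zero and decrements it if it is
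not. We may assume that the program starts by incrementing the first counter,
and empties both counters before it stops.

Let a state record the next instruction, which counter is in front, and the
operation just performed. The last of these is its value under $\omega$. If
the instruction concerns the front counter, the machine executes it.
Otherwise, it performs $\n{keep}$, which brings the other counter to the
front. States whose next instruction is ``stop'' lead to an additional state
$h$ with $\omega(h)=\n{keep}$, which leads to itself. This machine satisfies
Definition \ref{def:machine}, and halts exactly when the program stops. \done

\medskip
For constants $a_1,\ldots,a_n$, and with $a_0=o$, let
$\n{Num}(a_1,\ldots,a_n)$ be the set of facts
\[
r(a_{i-1},\n{inc},a_i),\quad r(a_i,\n{dec},a_{i-1}),\quad
r(a_i,\n{keep},a_i),\quad r(a_i,\n{sign},\n{pos})\qquad(1\leq i\leq n).
\]
A set $W$ of definite facts determines a directed graph on all triples of
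constants. It has an \emph{arc} from $(q,a,b)$ to $(q',b,a')$ if the atoms of
$\n{Move}(q,a,q',a')$ belong to $W$ for some values of $F$, $O$ and $N$. The
graph depends only on the $r$-facts of $W$.

In the next two lemmas the initial database is empty, the view is $P^*$, the
request is $\RS_M$, and $\eta$ is either $\eta^*$ or $\eta^\circ$.

\begin{lemma}\label{lem:build}
Let $M$ halt with peak $m$, and let $a_1,\ldots,a_{m+1}$ be distinct new
constants. Let $U$ insert into $D$ the facts of
\[
R_M\cup\n{Num}(a_1,\ldots,a_{m+1})\cup\n{Two}(a_1,a_2),
\]
and the facts $\n{col}(q,a_i,a_j,\bot)$ for all $(q,i,j)$ on the run. Then
$U$ is a weak repair, and $r(w,\n{own},w)$ is false after $U$.
\end{lemma}

\prf
Every possible world has exactly the listed $r$-facts. They satisfy the key
and do not include $r(w,\n{own},w)$. Giving all the listed triples the
color~$1$ produces a world, so the result is consistent.

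Let $W$ be any world. It uses at most two colors. Choose one color of $W$ for
each listed triple. Every step from $(q,i,j)$ to $(q',j,i')$ on the run gives
an arc from $(q,a_i,a_j)$ to $(q',a_j,a_{i'})$, with $F=\n{sg}(i)$,
$O=\omega(q')$ and $N=a_{i+1}$. In particular, there is a loop at $(h,o,o)$.

Let $c$ and $c'$ be the chosen colors of $(s,o,o)$ and $(h,o,o)$. If $c=c'$,
the loop is an arc from color $c$ to color $c'$. If $c\neq c'$, the first
step of the run that leaves color $c$ gives such an arc. In both cases, $t$
holds in $W$. \done

\begin{lemma}\label{lem:force}
Let $U$ be a weak repair with result $\J=\tup{D,E}$.
\begin{enumerate}
\item[(a)] If $|\NC(U)|\leq1$, then $r(w,\n{own},w)$ is true after $U$.
\item[(b)] Suppose that every $\n{col}$-fact in $D$ ends with $\bot$. If
$\eta=\eta^*$, suppose also that neither $1$ nor $2$ occurs in $\J$. Then $M$
halts and $|\NC(U)|\geq m+1$, where $m$ is the peak of $M$.
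\end{enumerate}
\end{lemma}

\prf
The set $K=K_M\cup\NC(U)$ contains all constants of $\J$. Let $W_0$ be any
world after $U$. In every fact $r(x,y,x)\in W_0$ with $x\notin K$, replace
the last argument with a constant outside $K\cup\{x\}$. Call the result $W$.
By Lemma \ref{lem:free}, it is a possible world of $\J$. The first two
arguments of $r$-facts are unchanged, and so are all $\n{col}$-facts. Thus,
$W$ satisfies $\eta$. It follows that $R_M\subseteq W$ and that $t$ holds in
$W$. Moreover,
\begin{equation}\label{eq:named}
r(x,y,x)\in W\quad\mbox{implies}\quad x\in K.
\end{equation}

(a) Since $t$ holds, $\n{Two}(x,y)\subseteq W$ for some $x$ and $y$. The key,
applied to the attribute $\n{side}$, gives $x\neq y$. By (\ref{eq:named}),
$x,y\in K$. By the key and item 4 of $R_M$, neither is in
$K_M\setminus\{w\}$. As $|\NC(U)|\leq1$, one of them is $w$. So
$r(w,\n{own},w)\in W$. Its last argument is in $K$, so this fact was already
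in $W_0$. Since $W_0$ was arbitrary, the fact is true.

(b) We first show that $(h,o,o)$ is reachable from $(s,o,o)$ in the graph of
$W$. Let $\gamma$ and $\gamma'$ be distinct constants that do not occur in
$\J$. For $\eta^*$ we take $1$ and $2$, and for $\eta^\circ$ we take two
constants outside $K$. In every $\n{col}$-fact of $W$, replace the color with
$\gamma$ if the triple is reachable from $(s,o,o)$, and with $\gamma'$
otherwise. These positions are free by assumption. The result $W'$ satisfies
$\eta$, so it is a world by Lemma \ref{lem:free}. It has the same graph as
$W$.

Consider an instance of the rule that derives $t$ in $W'$. The atom
$\n{col}(s,o,o,C)$ gives $C=\gamma$. Hence, $(Q,A,B)$ is reachable, and so is
$(Q',B,A')$. Thus, $C'=\gamma$, and $(h,o,o)$ is reachable.

Next, we show that paths from $(s,o,o)$ follow the run. Let $a_0=o$. If $a_i$
is defined and $W$ contains a fact $r(a_i,\n{inc},x)$, let $a_{i+1}=x$. By
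the key, $x$ is unique. Call $n\geq0$ \emph{good} if $a_1,\ldots,a_n$ are
defined and $\n{Num}(a_1,\ldots,a_n)\subseteq W$. The number $0$ is good, and
so is every number below a good one. For every good $i$, including $0$, the
set $W$ contains $r(a_i,\n{sign},\n{sg}(i))$ and $r(a_i,\n{keep},a_i)$.

If $n$ is good, then $a_0,\ldots,a_n$ are distinct. Indeed, suppose that
$a_i=a_j$ with $i<j\leq n$. Following the attribute $\n{dec}$ $i$ times gives
$a_0=a_{j-i}$. That constant has two signs, contrary to the key. Furthermore,
$a_1,\ldots,a_n\in\NC(U)$. They are in $K$ by (\ref{eq:named}), and if
$a_i\in K_M$, then item 3 of $R_M$ and the key give $a_i=o$, that is, $i=0$.

Now let $q\in\n{St}$, let $i$ and $j$ be good, and suppose that an arc leaves
$(q,a_i,a_j)$. Let $(q',j,i')$ be the successor of $(q,i,j)$. The last four
atoms of $\n{Move}$ show that $N=a_{i+1}$ and that $i+1$ is good. The key,
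applied to the first four atoms in turn, gives
\[
F=\n{sg}(i),\qquad Q'=q',\qquad O=\omega(q'),\qquad A'=a_{i'}.
\]
For the last equality we use that $O=\n{dec}$ only if $i>0$. Thus, the arc
leads to $(q',a_j,a_{i'})$, and $j$ and $i'$ are good.

By induction, a path from $(s,o,o)$ to $(h,o,o)$ represents an initial
segment of the run, with good counter values. Since $a_i=o$ for good $i$ only
if $i=0$, that segment ends in $(h,0,0)$. So $M$ halts, and the segment
contains every configuration of the run.

Since the counters are exchanged at each step, the peak $m$ is the front
counter of some configuration. As $m\geq1$, that configuration is not
$(h,0,0)$, so the path leaves it by an arc. Hence, $m+1$ is good, and
$a_1,\ldots,a_{m+1}$ are distinct elements of $\NC(U)$. \done

\again{Theorem \ref{thm:exact}}{The sets $\NC(U)$, where $U$ is a repair for
$(\D^*,\RS_M)$, are exactly $\{1\}$, $\{2\}$ and, if $M$ halts with peak $m$,
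all sets of $m+1$ new constants greater than $2$.}

\prf
For $c\in\{1,2\}$, insert into $D$ the definite facts
\[
R_M\cup\n{Num}(c)\cup\n{Two}(c,w)\cup\{\n{col}(s,o,o,c),\n{col}(h,o,o,c)\}.
\]
They satisfy $\eta^*$, and their graph has a loop at $(h,o,o)$, so $t$ holds.
This is a weak repair whose only new constant is $c$. Lemma \ref{lem:build}
gives weak repairs for the other listed sets.

Conversely, let $U$ be a weak repair with $1,2\notin\NC(U)$. Its result
$\tup{D,E}$ mentions neither $1$ nor $2$. By consistency and
(\ref{eq:range}), every $\n{col}$-fact of $D$ has a witness with color $1$ or
$2$, and so it ends with $\bot$. By Lemma \ref{lem:force}(b), $M$ halts and
$|\NC(U)|\geq m+1$.

Thus, the set of new constants of every weak repair includes a listed set.
The listed sets are pairwise incomparable, so they are exactly the minimal
ones. The assertion follows from Lemma \ref{lem:order}(b). \done

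\again{Theorem \ref{thm:size}}{(1) Without comparisons, every repair has at
most $k|\RS_t|$ new constants. (2) If every comparison has a constant on one
side, every instance has finitely many repairs up to renaming, but no
computable function of $\RS$ bounds $|\NC(U)|$ over the repairs for
$(\D^*,\RS)$. (3) Some instance with a comparison between variables has, for
every $n\geq2$, a repair with exactly $n$ new constants.}

\prf
(1) Every permutation that fixes the old constants is a renaming. Suppose
that a repair $U$ has more than $k|\RS_t|$ new constants. The repair given by
Proposition \ref{prop:small} can be renamed so that its new constants form a
proper subset of $\NC(U)$, a contradiction.

\smallskip
(2) Let $b$ bound the constants in comparisons, and let $B=\{1,\ldots,b\}$.
Every permutation that fixes the old constants and the elements of $B$ is a
renaming. As in (1), any two repairs $U$ and $V$ with
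$\NC(U)\cap B=\NC(V)\cap B$ have the same number of new constants. Since $B$
has finitely many subsets, the number of new constants in repairs is bounded.
So every repair can be renamed into an update over one finite set of
constants, and there are finitely many such updates.

Suppose that a computable function $f$ is a bound for $\D^*$. By Theorem
\ref{thm:exact}, a halting machine $M$ has peak less than $f(\RS_M)$. We can
then decide halting by running $M$ until it halts, repeats a configuration,
or has a counter equal to at least $f(\RS_M)$. This contradicts Lemma
\ref{lem:minsky}.

\smallskip
(3) Let the database be empty, and let $\eta$ consist of
\begin{gather*}
\n{in}(X,C)\land\n{in}(Y,C)\rightarrow X=Y,\\
\n{in}(X,C)\land\n{in}(Y,C')\land Y\leq C\rightarrow\n{false},\\
\n{one}(C)\land 2\leq C\rightarrow\n{false}.
\end{gather*}
The view is $t\leftarrow\n{in}(X,C),\n{one}(C)$, and the request is
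$(\{t\},\{\n{in}(2,\bot)\})$. The only old constant is $2$. We call the first
arguments of $\n{in}$-facts \emph{pigeons}, and the second ones \emph{holes}.
Pigeons do not share holes, and every hole is smaller than every pigeon.

Fix $n\geq2$, and let $T=\{n+2,\ldots,2n+1\}$ and $H=\{3,\ldots,n+1\}$. Thus,
$|T|=n$ and $|H|=n-1$. Insert into $D$ the fact $\n{one}(\bot)$ and the facts
$\n{in}(x,\bot)$ for $x\in T$. Insert $\n{in}(\bot,2)$ into $E$. The worlds
of the result consist of $\n{one}(1)$ and a bijection from $T$ to
$\{1\}\cup H$. So this is a weak repair whose set of new constants is $T$. By
Lemma \ref{lem:order}(b), it remains to show that $T$ is minimal.

Let $V$ be a weak repair with $\NC(V)=T'\subsetneq T$, and let $W$ be a world
after $V$. Call the constants outside $T'\cup\{2\}$ \emph{unnamed}. They do
not occur in the updated database. Since $t$ holds, $W$ has a pigeon, and so
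it has finitely many holes. Choose $z$ greater than $2n+1$ and than all
holes. We change $W$ in three steps.
\begin{enumerate}
\item Replace every unnamed pigeon with $z$. By the request, $2$ is not a
pigeon, so all pigeons are now in $T'\cup\{z\}$.
\item If some pigeon in $T'$ has an unnamed hole, delete all facts
$\n{in}(z,c)$ with $c$ unnamed. They can witness only $\n{in}(\bot,\bot)$,
which still has a witness. Now at most $\max(|T'|,1)\leq n-1$ pigeons have
unnamed holes.
\item Assign distinct elements of $H$ to these pigeons, and replace all
unnamed holes of each with its element.
\end{enumerate}
The elements of $H\cup\{z\}$ are unnamed, so by Lemma \ref{lem:free} the
result is a possible world. Each hole still has one pigeon. Each hole is
smaller than each pigeon, by the choice of $z$ and because $\max H<\min T$.
Thus, the result is a world. In it, $1$ is not a hole, so $t$ does not hold,
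a contradiction. \done

\paragraph{Complexity results.}\mbox{}\par

\again{Proposition \ref{prop:check}}{Given an instance and an update $U$, it
is decidable whether $U$ is a weak repair and whether it is a repair. If
$\D\circ U$ is consistent, the truth value of any fact in it is computable.}

\prf
Fix a database. Let $a(\bar x)$ be an atom with $\bot$ in some positions and
distinct variables $\bar x$ in the others. By Lemma \ref{lem:restrict}(b),
consistency and the statements ``$a(\bar x)$ holds in some world'' and
``$a(\bar x)$ fails in some world'' need only refer to worlds with at most
$b$ constants, for a computable $b$.

Each statement can therefore be written as a first-order formula over
$(\Dom_d,\leq)$ with numerals. We quantify existentially over
$y_1,\ldots,y_b$ and take a disjunction over all sets of base atoms in these
variables. For each such set, being a possible world, satisfying $\eta$, and
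deriving $a(\bar x)$ by the acyclic program are first-order conditions on
$\bar x$ and $\bar y$. The theory of $(\Dom_d,\leq)$ with numerals is
decidable, being a fragment of Presburger arithmetic. So we can test
consistency, compute truth values and recognize weak repairs.

Up to the names of variables there are finitely many atoms $a(\bar x)$. Thus,
clauses 1--3 of Definition \ref{def:repair} form a sentence of the same
theory, and $\sqsubseteq$ is decidable. To test whether $U$ is a repair, we
examine the finitely many $V$ with $\NC(V)\subseteq\NC(U)$. \done

\again{Theorem \ref{thm:undec}}{Cautious reasoning is in $\Pi_1^0$ for all
$\eta$ and $P$. For $\eta^*$ and $P^*$ it is $\Pi_1^0$-complete, even when
the database is empty, $\RS_f=\emptyset$, a repair is known to exist, and the
fact is $r(w,\n{own},w)$.}

\prf
(Membership) By Proposition \ref{prop:check}, we can enumerate the repairs
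and stop on finding one after which the fact is not true.

\smallskip\noindent
(Hardness) By Theorem \ref{thm:exact}, $(\D^*,\RS_M)$ always has a repair. If
$M$ does not halt, every repair has exactly one new constant. By Lemma
\ref{lem:force}(a), it makes $r(w,\n{own},w)$ true.

If $M$ halts, let $U$ be the weak repair of Lemma \ref{lem:build}, with all
$a_i>2$, and let $V\sqsubseteq U$ be a repair. By Theorem \ref{thm:exact},
$\NC(V)=\NC(U)$. The fact $r(w,\n{own},w)$ is false both initially and after
$U$. By Lemma \ref{lem:order}(c), it is false after $V$.

So the fact is true after every repair if and only if $M$ does not halt.
\done

\again{Theorem \ref{thm:pi3}}{If $\eta$ and $P$ contain no comparisons,
cautious reasoning is in $\Pi_3^P$. For some such $\eta$ and $P$ it is
$\Pi_3^P$-complete.}

\prf
(Membership) Without comparisons, constants that do not occur in the input
are interchangeable. So, by Lemma \ref{lem:restrict}(b), consistency and
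truth values can be computed in polynomial time with an NP oracle.

Suppose that the given fact $a$ is not true after some repair $U$. By Theorem
\ref{thm:size}(1) and a renaming that fixes $a$, we may assume that the new
constants of $U$ are among the constants of $a$ and the $k|\RS_t|$ least
other new constants. Then $U$ has polynomial size, and so does every $V$ with
$\NC(V)\subseteq\NC(U)$.

To compare $V$ and $U$ it suffices, by renaming, to consider facts over
$\bot$, the old constants, $\NC(U)$, and as many further constants as the
largest arity. There are polynomially many such facts. Hence, ``$V$ is a weak
repair and $V\sqsubset U$'' is in $\Delta_2^P$, and recognizing repairs is in
$\Pi_2^P$. Guessing $U$ puts the complement of the problem in $\Sigma_3^P$.

\smallskip\noindent
(Hardness) Let $\Phi=\exists X\forall Y\exists Z\,\varphi$, where $\varphi$
is in 3-CNF. Deciding whether $\Phi$ is false is $\Pi_3^P$-complete. We
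represent the truth values true and false by $1$ and $2$, and propositional
variables by larger integers.

The base predicates are $\n{idle}$ and $\n{skip}$ of arity $0$, $\n{yes}$ and
$\n{no}$ of arity $1$, $\n{pick}$ of arity $2$, and $\n{cl}$ of arity $6$.
The only constraint is $\n{pick}(A,B)\rightarrow B=1\lor B=2$. The view is
\[
\begin{array}{l@{\qquad}l}
\n{set}(A)\leftarrow\n{yes}(A) & \n{set}(A)\leftarrow\n{no}(A)\\
\n{ok}(A)\leftarrow\n{idle},\n{set}(A) &
\n{ok}(A)\leftarrow\n{yes}(A),\n{no}(A)\\
\n{clash}\leftarrow\n{idle},\n{skip} &
\n{clash}\leftarrow\n{idle},\n{yes}(A),\n{no}(A)\\
\n{has}(A,1)\leftarrow\n{yes}(A) & \n{has}(A,2)\leftarrow\n{no}(A)\\
\n{has}(A,B)\leftarrow\n{pick}(A,B) & t\leftarrow\n{skip}\\
\multicolumn{2}{l}{t\leftarrow\n{cl}(A_1,B_1,A_2,B_2,A_3,B_3),
\n{has}(A_1,B_1),\n{has}(A_2,B_2),\n{has}(A_3,B_3).}
\end{array}
\]
The initial database is $\tup{D_0,\emptyset}$. The set $D_0$ consists of
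$\n{idle}$, the facts $\n{pick}(z,\bot)$ for $z\in Z$, and one $\n{cl}$-fact
for each clause. That fact lists the variables of the three literals, each
with the value that falsifies the literal. This database is consistent. The
request is
\[
\RS_t=\{t\}\cup\{\n{set}(x)\mid x\in X\}\cup\{\n{ok}(y)\mid y\in Y\},
\qquad\RS_f=\{\n{clash}\}.
\]
For an assignment $\sigma$, let $F(\sigma)$ contain $\n{yes}(v)$ for the
variables it makes true and $\n{no}(v)$ for those it makes false. We show
that $\Phi$ is false if and only if $\n{idle}$ is true after every repair.

\smallskip\noindent
($\Rightarrow$) Let $\Phi$ be false, and let $U$ be a weak repair with result
$\tup{D,E}$ after which $\n{idle}$ is not true. Having arity $0$, $\n{idle}$
is false. Since $\n{ok}(y)$ is true, both $\n{yes}(y)$ and $\n{no}(y)$ are
true, for all $y\in Y$.

For each $x\in X$, the set $D$ contains $\n{yes}(x)$ or $\n{no}(x)$.
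Otherwise, the argument of each of these facts would be free in any world
containing it, and Lemma \ref{lem:free} would give a world in which
$\n{set}(x)$ fails. Thus, $F(\sigma)\subseteq D$ for some assignment $\sigma$
to $X$.

Choose an assignment $\tau$ to $Y$ such that no assignment to $Z$ extends
$\sigma$ and $\tau$ to a model of $\varphi$. Let $V$ insert
$F(\sigma)\cup F(\tau)$ into the first component of the initial database. The
result is consistent. Each of its worlds gives every variable in $Z$ at least
one value, and so derives $t$ from a falsified clause. The rest of the
request holds as well, so $V$ is a weak repair with $\NC(V)=\emptyset$.

The only base facts whose values $V$ changes are those $a$ with $a\preceq f$
for some $f\in F(\sigma)\cup F(\tau)$. They are true both after $V$ and after
$U$. Moreover, $U$ changes the value of $\n{idle}$, and $V$ does not. Hence,
$V\sqsubset U$, and $U$ is not a repair.

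\smallskip\noindent
($\Leftarrow$) Let $\Phi$ be true, as witnessed by an assignment $\sigma$ to
$X$. Let $U$ delete $\n{idle}$ and insert $\n{skip}$, $F(\sigma)$, and both
$\n{yes}(y)$ and $\n{no}(y)$ for all $y\in Y$. This is a weak repair without
new constants. Let $V\sqsubseteq U$ be a repair, with result $\tup{D,E}$, and
suppose that $\n{idle}$ is true after $V$. By Lemma \ref{lem:order}(c), $V$
preserves every value of a base fact that $U$ preserves.

Let $W$ be a world after $V$. It has exactly the initial $\n{cl}$-facts, and
its $\n{yes}$-facts and $\n{no}$-facts are among those inserted by $U$. Since
$\n{idle}\in W$, the request implies that $\n{skip}\notin W$ and that these
facts are exactly $F(\sigma)\cup F(\tau)$, for some assignment $\tau$ to $Y$.
Choose $\rho\colon Z\to\{1,2\}$ so that $\sigma$, $\tau$ and $\rho$ satisfy
$\varphi$.

Each fact $\n{pick}(z,\rho(z))$ is unknown initially and after $U$. So it is
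unknown after $V$, and thus allowed. Each $\n{pick}$-fact in $D$ is true
after $V$, and therefore initially. So it is $\n{pick}(z,\bot)$ for some
$z\in Z$ or, if $Z\neq\emptyset$, it may be $\n{pick}(\bot,\bot)$.
Consequently, replacing the $\n{pick}$-facts of $W$ with
$\{\n{pick}(z,\rho(z))\mid z\in Z\}$ gives a world. In that world no clause
is falsified, and $t$ does not hold. This contradiction shows that $\n{idle}$
is not true after the repair $V$. \done

\again{Theorem \ref{thm:unknown}}{For $\eta^\circ$ and $P^*$, the existence
of a weak repair (equivalently, of a repair) for a three-valued request is
$\Sigma_1^0$-complete, even when the database is empty and only one fact is
requested to be unknown.}

\prf
The proof of Lemma \ref{lem:order}(a) applies to three-valued requests, which
gives the equivalence.

\smallskip\noindent
(Membership) Enumerate all updates, testing consistency and computing truth
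values as in Proposition \ref{prop:check}.

\smallskip\noindent
(Hardness) Extend $\RS_M$ by requesting that $u=\n{col}(s,o,o,o)$ be unknown.
If $M$ halts, take the update of Lemma \ref{lem:build}. Giving all listed
triples the color $o$ produces a world, and so does giving all of them the
color $1$. Thus, $u$ is unknown, and the extended request is fulfilled.

Conversely, let $U$ fulfill the extended request, with result $\tup{D,E}$.
There are worlds $W_1$ and $W_2$ with $u\in W_1$ and $u\notin W_2$. By
(\ref{eq:excl}), the only color in $W_1$ is $o$. Since $t$ holds in $W_2$,
the triple $(s,o,o)$ has a color there, and that color is not $o$. By
(\ref{eq:excl}) again, $o$ is not a color in $W_2$.

Every $\n{col}$-fact of $D$ has a witness in each of the two worlds, and so
it ends with $\bot$. As $U$ is also a weak repair for $\RS_M$, Lemma
\ref{lem:force}(b) shows that $M$ halts. \done

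\end{document}
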